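# Nearest and Bounded Nearest Positive Examples under the Best Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber gave one-shot learners two kinds of corrections: the positive example nearest to a negative datum, and the nearest one not exceeding it. They proved the two kinds incomparable. Both depend on how words are coded by numbers, and we ask what remains of the incomparability when the coding may be chosen to suit the class. If the number of queries is unbounded, it becomes a strict inclusion. For membership queries we determine the worst-case price of each replacement, up to constant factors. Suppose that a class has $n$ words, that the best coding by $\ell$-bit numbers is used, and that $2\le k\le\sqrt n$ and $\log n\le \ell\le n$. Then replacing $k$ queries with nearest examples takes $\Theta(k\log n/\log\log n)$ queries with bounded nearest examples. The opposite replacement takes $\Theta(k(1+\log(\log n/\log\ell)))$ queries. Both lower bounds hold even for learners that also receive a text.

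## 1 Introduction

In Angluin's model [Ang88], a learner asks a teacher finitely many questions and then makes a single conjecture. Jain and Kinber [JK07] added corrections to this model. When a membership query or a counterexample reveals that $x$ is outside the target language, the teacher also supplies a member of the language. This is either the member nearest to $x$ (**NP**) or the largest member below $x$ (**BNP**). They showed that each kind of correction permits learning some classes that the other does not.

These languages are sets of numbers, so nearness comes from a coding of words, as the conclusion of [JK07] points out. The separating examples are sensitive to that coding. Every advantage of **BNP** disappears if $x$ is coded by $2^x$. The class that shows the advantage of **NP** in [JK07, Theorem 12] becomes learnable with **BNP** if the codes of $100i+3$ and $100i+101$ are exchanged for every $i$. This suggests our question.

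*If a class is learnable with one kind of correction, can its words be coded so that it is learnable with the other kind, and with how many queries?*

A negative answer needs a single class that defeats all codings, including those designed for that class. For bounds on the number of queries there is a further obstacle. A class on $n$ words that is learnable with two queries has only $O(n^2)$ languages, yet it must defeat $n!$ orders of the words.

Sections 2 and 3 contain the definitions and basic tools. In the remaining sections we establish the following.

(a) With no bound on the number of queries, and with a free choice of recursive coding, **NP** is strictly stronger than **BNP**. This holds for membership and subset queries (Section 4).

(b) Binary search replaces a membership query with **NP** by $O(\log n)$ queries with **BNP**, and this is optimal if the coding is kept. A suitable renumbering always reduces the factor to $O(\log n/\log\log n)$. For a certain class learnable with two queries, no coding does better, however long its codes are (Section 5).

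(c) In the other direction the length $\ell$ of the codes matters: the optimal factor is $\Theta(1+\log(\log n/\log\ell))$. It is $\Theta(\log\log n)$ for codes of polylogarithmic length, and it is bounded exactly when $\ell=n^{\Omega(1)}$ (Section 6).

(d) Both factors are optimal for every number of queries from $2$ to $\sqrt n$ (Section 7, Theorem 17).

The closest earlier results are Theorems 5, 7, 12, 13, 25 and 26 of [JK07], all for a fixed coding. Related feedback is provided by correction queries [BDT06], contrastive examples [MSSCZ25, MSZ26] and nearest-neighbor queries [BS26]. In particular, [MSSCZ25] observes that a small change of representation can spoil a useful metric. Robust learning [Ful90] also examines whether a separation rests on coding, but it requires learnability under all transformations, whereas we allow the most favorable one. We know of no earlier comparison of the two kinds of corrections under an optimal coding.

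## 2 Notation and Preliminaries

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, $\langle\cdot,\cdot\rangle$ is a recursive pairing function, and $K$ is the halting problem. Intervals consist of integers, and $\log$ has base 2.

A language is a subset of $N$. An *indexed family* is a uniformly recursive class of languages. A *text* for $L$ is an infinite sequence listing exactly the elements of $L$, possibly with pauses. The *words* of a class $\mathcal L$ are the elements of $\bigcup\mathcal L$.

If $Z$ is a subset of a finite linearly ordered set, a *run* of $Z$ is a maximal interval of that order contained in $Z$.

## 3 Definitions for Query Learning under a Coding

We recall the criteria of [JK07]. The *nearest positive example* for $x$ is the first element of the target in the sequence $x,x-1,x+1,x-2,x+2,\dots$. The *bounded nearest positive example* is the first one in $x,x-1,x-2,\dots$. If there is no such element, the answer is 'none'.

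A membership query (**MemQ**) is a word $x$ of the class. We regard the positive example for $x$ as the whole answer, since it equals $x$ exactly when $x$ is in the target. A subset query is an index of a language of the class, in a uniformly recursive class preserving hypothesis space. If that language is not contained in the target, the learner receives an arbitrary (**SubQ**) or the least (**LSubQ**) counterexample, together with the positive example for it.

The learner must stop with a correct conjecture. A superscript bounds the number of queries, and **Txt** indicates access to a text, as in $\mathbf{BNPMemQ}^k\mathbf{TxtFIN}$.

**Definition 1** A *coding* of $\mathcal L$ is an injective map $\pi$ from its words into $N$. We write $\pi(\mathcal L)=\{\pi(L)\mid L\in\mathcal L\}$. The coding is *recursive* if it extends to an injective recursive function on $N$. It has *$\ell$ bits* if its values are below $2^\ell$. It is a *renumbering* if its range is an initial segment of $N$. The *code order* lists the words by increasing value of $\pi$.

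We keep calling words by their original names after coding. A membership query $z$ of either kind then *scans* words in a sequence determined by $z$ and $\pi$, and returns the first one that is in the target. Every initial part of a scan is an interval of the code order.

**Definition 2** Fix a coding and a kind of correction. The *cost* of a finite class $\mathcal S$ of finite languages is the least number of membership queries that always suffices to identify a member of $\mathcal S$. Here no text is given, but every $z\in N$ may be queried.

Texts are of no use on a subclass closed under intersection.

**Lemma 3** *Let $\mathbf Q\in\{\mathbf{NPMemQ},\mathbf{BNPMemQ}\}$ and $\pi(\mathcal L)\in\mathbf Q^T\mathbf{TxtFIN}$. If $\mathcal S\subseteq\mathcal L$ is a finite class of finite languages closed under intersection, then its cost is at most $T$.*

PROOF. We simulate the given learner without a text. Let $I\in\mathcal S$ be the intersection of all members of $\mathcal S$ consistent with the answers so far. Every returned word lies in $I$, and no word passed over by a scan does. Thus $I$ is itself consistent with the answers. It only grows, and it is contained in the target.

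Feed the learner the codes of the current $I$ and a pause, cyclically, and pass on its queries. It must eventually query again or conjecture, since otherwise it fails on a text for $\pi(I)$. Each finite part of the simulation is also the beginning of a legal run on the target. So the learner asks at most $T$ queries and conjectures correctly. ∎

For disjoint finite sets $P$ and $Z$ of words, let
$$\mathrm{Star}(P,Z)=\{P\}\cup\{P\cup\{x\}\mid x\in Z\}.$$
This class is closed under intersection.

**Lemma 4** *For either kind of correction:*

*(a) If every query has at most $A\ge2$ different answers on $\mathcal S$, then the cost of $\mathcal S$ is at least $\log\mathrm{card}(\mathcal S)/\log A$.*

*(b) The cost of $\mathrm{Star}(P,Z)$ is at least the number of runs of $Z$ in the code order of $P\cup Z$.*

PROOF. For (a), count the leaves of the decision tree. For (b), consider the target $P$. Every $x\in Z$ must be scanned in order to exclude $P\cup\{x\}$. A scan stops at the first word of $P$, so it meets at most one run of $Z$. ∎

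## 4 Relationships among the Criteria after Coding

We begin with two advantages that a coding removes. The first includes the one shown in [JK07, Theorem 26(c)], and explains why our lower bounds start at two queries.

**Proposition 5** *Suppose a class with finitely many words is learnable without text by one membership query with one kind of correction. After a suitable renumbering, it is learnable by one query with the other kind.*

PROOF. List the words in the order of the given scan, followed by any words that the scan omits. For **NP**, number this list upwards and query the least code. For **BNP**, number it downwards and query the largest code. Read an omitted word as 'none'. ∎

**Proposition 6** *Let $\mathbf Q\in\{\mathbf{MemQ},\mathbf{SubQ},\mathbf{LSubQ}\}$ and $\pi(x)=2^x$. If $\mathcal L\in\mathbf{BNPQFIN}$, then $\pi(\mathcal L)\in\mathbf{NPQFIN}$, with the same number of queries.*

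PROOF. The coding preserves order. Every smaller code is at distance less than $2^x$ from $2^x$, and every larger code is at distance at least $2^x$. So the nearest example is the bounded nearest one whenever the latter exists. ∎

The converse fails for every recursive coding. We use a reduction from $K$ in the manner of [JK07, Remark 4], with restarts that adapt it to the coding.

**Theorem 7** *There is an indexed family $\mathcal L\in\mathbf{NPMemQFIN}\cap\mathbf{NPSubQFIN}$ such that, for every recursive coding $\pi$,*
$$\pi(\mathcal L)\notin\mathbf{BNPMemQTxtFIN}\cup\mathbf{BNPLSubQTxtFIN}.$$

PROOF. Let $b_i=10i+2$ and
$$U=\{10i+r\mid i\in N,\ r\in\{1,3,6,7\}\}\cup\{b_i\mid i\in K\}.$$
For $i\in N$ and $y\in U-\{b_i\}$, let $p_{i,y}=\min(\{b_i-1,b_i+1\}-\{y\})$.

Let $L_{i,y}=\{y,\ 10\langle i,y\rangle+6,\ 10\langle i,y\rangle+7\}$.

Let $A_{i,y}=L_{i,y}\cup\{p_{i,y}\}$ and $X_{i,y}=L_{i,y}\cup\{b_i\}$.

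Let $\mathcal L$ consist of all $L_{i,y}$, all $A_{i,y}$, and those $X_{i,y}$ with $i\in K$. These finite sets can be listed effectively, so $\mathcal L$ is an indexed family. Its set of words is $U$.

Each language contains exactly one pair $\{10j+6,10j+7\}$, and this pair determines $i$ and $y$. A learner finds it by querying the elements of $U$, or the languages $L_{i,y}$, in turn. It then queries $p_{i,y}$, or $A_{i,y}$. The answer 'yes' identifies $A_{i,y}$. Otherwise the negative datum is $p_{i,y}$, whose only possible neighbor in $U$ is $b_i$. The target is $X_{i,y}$ if the nearest example is $b_i$, and $L_{i,y}$ if not.

Now suppose that $\mathbf M$ learns $\pi(\mathcal L)$ under one of the two **BNP** criteria. Its queries can be decoded effectively. For a subset query, search for the pair above and then test the two possible additional words. We decide $K$ as follows.

On input $i$:

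1. Find $y\in U$ with $\pi(y)>\pi(b_i)$.
2. Simulate $\mathbf M$ with a text and correct answers for $\pi(L_{i,y})$, until one of the following occurs.
3. If $\mathbf M$ queries $b_i$, or a language containing $b_i$, output '$i\in K$'.
4. Otherwise, if a negative datum $x$ satisfies $\pi(b_i)<\pi(x)<\pi(y)$, set $y=x$ and restart step 2.
5. If $\mathbf M$ makes a conjecture, output '$i\notin K$'.

Each simulation ends because $L_{i,y}\in\mathcal L$, and each restart decreases $\pi(y)$. So the algorithm halts. Step 3 is correct because queries involve only words of $U$.

Suppose step 5 is reached. In the last simulation no query involved $b_i$, and every negative datum had its code below $\pi(b_i)$ or above $\pi(y)$. All answers were therefore also correct for $X_{i,y}$. The text read so far extends to a text for that language as well. Since $\mathbf M$ cannot be correct on both languages, $X_{i,y}\notin\mathcal L$, and $i\notin K$. ∎

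For a criterion $\mathbf I$, let $\mathrm{Cod}(\mathbf I)$ be the collection of indexed families that some recursive coding maps into $\mathbf I$. Proposition 6 and Theorem 7 give the following.

**Corollary 8** *For $\mathbf Q\in\{\mathbf{MemQ},\mathbf{SubQ},\mathbf{LSubQ}\}$, we have $\mathrm{Cod}(\mathbf{BNPQFIN})\subsetneq\mathrm{Cod}(\mathbf{NPQFIN})$.*

## 5 Complexity of Replacing NP by BNP

From now on all queries are membership queries. The class $\{[s,n)\mid s<n\}$ needs one **NP** query. In the given coding it needs $\log n$ **BNP** queries, by Lemma 4(a). Reversing the order repairs this example, but a general learner needs to search in both directions.

### 5.1 Upper Bound

We distribute the words at random over several sorted lists, half of them reversed. As in a skip list [Pug90], one step along a list usually passes many elements of the target.

**Theorem 9** *Let $\mathcal L\in\mathbf{NPMemQ}^k\mathbf{FIN}$ have at most $n$ words, and let $a\ge2$ be an integer. There is a renumbering $\pi$ such that $\pi(\mathcal L)$ is learnable without text by at most*
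$$24a^2k+\frac{2\,(4k+\log\mathrm{card}(\mathcal L)+2)}{\log a}$$
***BNP** queries. In particular, $O(k\log n/\log\log n)$ queries suffice.*

PROOF. Let $c=4a^2$. Take $c$ *increasing tracks* and $c$ *decreasing tracks*. Put each word on one of the $2c$ tracks, uniformly and independently. Sort each track as its name indicates, and concatenate the tracks to obtain $\pi$.

Let $L$ be the target. On an increasing track, one **BNP** query finds the largest element of $L$ that is at most a given $x$. Indeed, query the last word of the track that is at most $x$, if there is one, and read an answer outside the track as 'none'. Likewise, on a decreasing track one query finds the least element of $L$ above a given $u$.

The following procedure computes $\max(L\cap[0,x])$, or $-1$ if this set is empty.

Pred$(x)$:

1. Query each increasing track. Let $u$ be the largest element of $L\cap[0,x]$ on these tracks, or $-1$ if there is none.
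2. Take the decreasing tracks in a fixed order. On the current track, find the least $v>u$ in $L$. If $v$ exists and $v\le x$, set $u=v$ and repeat on this track. Call this a *move*. Otherwise go to the next track.
3. Return $u$.

Once a track has been processed it has no element of $L$ in $(u,x]$, so the procedure is correct. A symmetric procedure Succ$(x)$ finds the least element of $L$ that is at least $x$. Together they answer the **NP** query $x$. We simulate the given learner in this way, remembering answers so that no query is asked twice.

Fix $L\in\mathcal L$. Let $x_1<\dots<x_r$, $r\le k$, be the queries of the given learner on $L$, sorted by size. They do not depend on the random choices. Put $x_0=-1$ and $S_i=L\cap(x_{i-1},x_i]$. Let $R_i$ be the longest final segment of $S_i$ lying entirely on decreasing tracks. Call an element of $R_i$ *crowded* if it shares its track with one of the next $a$ elements of $R_i$. Define
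$$Z_i=\mathrm{card}(R_i)/a+\text{the number of crowded elements of }R_i.$$

Apart from moves, each call of Pred uses at most $2c$ queries. Charge each distinct move to the least $i$ for which Pred$(x_i)$ makes it.

A move charged to $i$ lands in $R_i$. To see this, suppose it lands at some $v\le x_{i-1}$. Then step 1 gives the same value for $x_{i-1}$ as for $x_i$. Every test up to this move also has the same outcome, so Pred$(x_{i-1})$ makes the move too, a contradiction. Hence $v\in S_i$. Moreover $v$ exceeds the value found in step 1, so $v\in R_i$.

Consider consecutive landing points of Pred$(x_i)$ in $R_i$. At most $c-1$ such pairs lie on different tracks. At most $\mathrm{card}(R_i)/a$ pairs are more than $a$ places apart in $R_i$. In every other pair, the first point is crowded. So at most $c+Z_i$ moves are charged to $i$, and all calls of Pred together use at most $3ck+\sum_iZ_i$ queries.

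Reveal the tracks of the elements of $S_i$ from the largest downwards, stopping at the first increasing track. Give an element weight $0$ if its track is increasing, $a^{1+1/a}$ if it is crowded, and $a^{1/a}$ otherwise. Given the earlier choices, its expected weight is at most
$$a^{1/a}\Bigl(\frac12+a\cdot\frac a{2c}\Bigr)\le\frac32\cdot\frac58=\frac{15}{16}.$$
If $\mathrm{card}(R_i)=j$, then $a^{Z_i}$ is the product of the first $j$ weights. Therefore $E[a^{Z_i}]\le\sum_{j\ge0}(15/16)^j=16$.

The sets $S_i$ are disjoint, so the $Z_i$ are independent. For $t=(4k+\log\mathrm{card}(\mathcal L)+2)/\log a$, Markov's inequality gives
$$\Pr\Bigl[\sum_iZ_i\ge t\Bigr]\le16^ka^{-t}=\frac1{4\,\mathrm{card}(\mathcal L)}.$$
The same bound holds for Succ. Thus, with probability at least $1/2$, every $L\in\mathcal L$ is learned with at most $6ck+2t$ queries.

For the last assertion, use $\mathrm{card}(\mathcal L)\le(n+1)^k$ and $a=\max(2,\lfloor(\log n)^{1/4}\rfloor)$. ∎

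### 5.2 Lower Bound

Our next class has subclasses of two kinds. Stars force the code order to cross each point of the original line only a few times, like a spanning path of low crossing number [CW89]. Such an order is locally close to the original one at every scale. A small family of trees then exploits this closeness.

**Theorem 10** *For every $h\ge2$ there is a class $\mathcal F_h\in\mathbf{NPMemQ}^2\mathbf{FIN}$, whose words form an initial segment of $N$ of size $2^{O(h\log h)}$, with the following property. Under every coding, some subclass closed under intersection has **BNP** cost at least $h/8$.*

PROOF. Let
$$C=16h^2,\qquad\beta=(128C)^4,\qquad m=\beta^{h+1},\qquad p=(8C)^{-h}/4.$$
There will be $m$ consecutive *main words*, which we name $0,\dots,m-1$. An *offset vector* is an integer vector $d=(d_1,\dots,d_h)$ with $-2C\beta^j<d_j\le2C\beta^j$. It is *proper* if its entries are pairwise incongruent modulo $\beta$. Given $d$, put
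$$y_j(x)=\beta^j\lfloor x/\beta^j\rfloor+d_j.$$

Call a listing $w_0,\dots,w_{m-1}$ of the main words *smooth* if $\sum_t|w_{t+1}-w_t|\le2hm$. For a given listing, $d$ *serves* the word $x=w_t$ if $d$ is proper and the following hold for $1\le j\le h$:

(S1) $t+2\beta^j<m$, and all of $w_t,\dots,w_{t+2\beta^j}$ are within distance $C\beta^j$ of $x$;

(S2) $y_j(x)=w_{t'}$ for some $t'\in(t+\beta^j,\ t+2\beta^j]$;

(S3) $|y_j(x)-x|>C\beta^{j-1}$.

**Claim 11** *There is a set $\Delta$ of at most $m^3$ proper offset vectors such that, for every smooth listing, some $d\in\Delta$ serves at least $pm$ words.*

*Proof of the claim.* Fix a smooth listing. For each $j$, consider the sums of $2\beta^j$ consecutive terms $|w_{s+1}-w_s|$. These sums total at most $4h\beta^jm$, so at most $4hm/C=m/(4h)$ of them exceed $C\beta^j$. Also, at most $2\beta^h\le m/4$ positions $t$ have $t+2\beta^h\ge m$. Hence at least $m/2$ words satisfy (S1) for all $j$.

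Fix such a word $x$, and choose $d_1,\dots,d_h$ in turn, uniformly at random. Condition (S2) allows $\beta^j$ values of $y_j(x)$, all within $C\beta^j$ of $x$. At most $3C\beta^{j-1}$ of them violate (S3). For each $i<j$, at most $3C\beta^{j-1}$ are congruent to $d_i$ modulo $\beta$. Since $\beta\ge6hC$, at least $\beta^j/2$ values remain. Each arises from exactly one of the $4C\beta^j$ choices of $d_j$, and $y_j(x)\equiv d_j\pmod\beta$. Thus $d$ serves $x$ with probability at least $(8C)^{-h}$.

The expected number of served words is therefore at least $2pm$. So with probability at least $p$, at least $pm$ words are served. As $p\ge1/m$, the probability that $m^3$ independent vectors all fail to do this is at most $e^{-m^2}<1/m!$. A union bound over the listings proves the claim, after improper vectors are discarded. □

*The class.* Take $d\in\Delta$, a nonempty $J\subseteq\{1,\dots,h\}$, and a direction $\sigma$, increasing or decreasing. Call a main word $x$ *admissible* if the numbers $y_j(x)$, $j\in J$, are main words and, read by decreasing $j$, are strictly monotone in direction $\sigma$. Let $\mathrm{Tree}(d,J,\sigma)$ consist of $\emptyset$ and the sets
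$$Y_j(x)=\{y_i(x)\mid i\in J,\ i\ge j\}\qquad(x\text{ admissible},\ j\in J).$$

The number $y_j(x)$ determines $j$ by its residue modulo $\beta$. It then determines $\lfloor x/\beta^j\rfloor$, and hence $Y_j(x)$. Consequently a nonempty member of the tree is determined by its maximum if $\sigma$ is increasing, and by its minimum otherwise. Also, a nonempty intersection of $Y_j(x)$ with another member equals $Y_i(x)$, where $i$ is least such that $y_i(x)$ is common to both. So the tree is closed under intersection.

Give a separate new word, its *tag*, to each of these trees and to each class $\mathrm{Star}([0,s),[s,m))$ with $0<s<m$. Add the tag to all languages of the respective tree or star. Lay out the words from the origin as follows: first the tags, then $m$ *spacers*, then the main words. Let $\mathcal F_h$ consist of all tagged languages and the singletons of the spacers. It has at most $3m+2^{h+1}m^3=2^{O(h\log h)}$ words.

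An **NP** query at the first word returns the spacer or the tag. In the latter case, query the last or the first main word, as required. This returns the largest or the least main word of the target, or the tag if there is none, since the spacers keep the tag farther away than every main word. So two queries suffice.

*The lower bound.* Fix a coding, and let $w_0,\dots,w_{m-1}$ list the main words in code order. If some tagged star has cost at least $h$, we are done. Otherwise, by Lemma 4(b), each set $[s,m)$ has at most $h$ runs in this listing. So at most $2h$ consecutive pairs have one member below $s$ and the other at least $s$. Summing over $s$ shows that the listing is smooth.

Take $d\in\Delta$ serving at least $pm$ words. For each served $x$,
$$C\beta^{j-1}<|y_j(x)-x|\le C\beta^j\qquad(1\le j\le h).$$
At least half of the $y_j(x)$ lie on the same side of $x$, and they approach $x$ as $j$ decreases. Hence $x$ is admissible for some $(d,J,\sigma)$ with $\mathrm{card}(J)\ge h/2$.

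Write main words in base $\beta$, with digit positions $0,\dots,h$. By the pigeonhole principle, there are $J$, $\sigma$ and a set $X$ of served words, all admissible for $(d,J,\sigma)$ and all agreeing in the digits outside $J$, such that
$$\mathrm{card}(X)\ge\frac{p\,\beta^{\mathrm{card}(J)}}{2^{h+1}}\ge\frac{\beta^{h/2}}{8(16C)^h}\ge\beta^{h/4}.$$
The sets $Y(x)=Y_{\min J}(x)$, $x\in X$, are distinct, because $Y(x)$ determines all digits of $x$ in $J$.

We count the answers to a **BNP** query $z$ on these sets. We may ignore the tag, since the answer with the tag is a function of the answer without it. If no main word has code at most $z$, there is only one answer. Otherwise let $w_q$ be the last such word. By (S2), the position of $y_j(x)$ in the listing increases with $j$. So the answer is 'none', or it is $y_j(x)$ for the largest $j\in J$ whose position is at most $q$. Fix this $j$.

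If $j=\max J$, then $y_j(x)$ is determined by digit $j$ of $x$, and has at most $\beta$ values.

Otherwise let $j'$ be the next larger element of $J$, and let $x=w_t$. The position of $y_j(x)$ is at most $q$, and that of $y_{j'}(x)$ exceeds $q$. Hence $t<q<t+2\beta^{j'}$. By (S1), $|x-w_q|\le C\beta^{j'}$. So $\lfloor x/\beta^{j'}\rfloor$ has at most $2C+1$ values. The digits strictly between $j$ and $j'$ are fixed on $X$. Therefore $y_j(x)$ has at most $(2C+1)\beta$ values.

Every query thus has at most $1+h(2C+1)\beta\le\beta^2$ answers on these languages, of which there are at least $\beta^{h/4}$. By Lemma 4(a), the tagged tree has cost at least $h/8$. ∎

**Corollary 12** *There is an indexed family $\mathcal L\in\mathbf{NPMemQ}^2\mathbf{FIN}$ such that $\pi(\mathcal L)\notin\bigcup_k\mathbf{BNPMemQ}^k\mathbf{TxtFIN}$ for every coding $\pi$.*

PROOF. The sets $\Delta$ can be found by exhaustive search. Place $\mathcal F_2,\mathcal F_3,\dots$ on consecutive intervals of $N$, and let $\mathcal L$ be the union of these classes. The query $0$ still returns the spacer or tag, and one more query suffices. Now apply Theorem 10 and Lemma 3. ∎

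## 6 Complexity of Replacing BNP by NP

Proposition 6 needs $n$-bit codes for $n$ words. We now determine what shorter codes can achieve.

### 6.1 Upper Bound

We combine binary search over prefix lengths, familiar from predecessor search [Wil83], with a midpoint test for emptiness. Such a test also appears in [MSZ26, Theorem 8].

**Theorem 13** *Let $\mathcal L\in\mathbf{BNPMemQ}^k\mathbf{FIN}$ have at most $n$ words, where $n\ge4$, and let $\lceil\log n\rceil\le\ell\le n$. Under some $\ell$-bit coding, $\mathcal L$ is learnable without text by $O(k(1+\log(\log n/\log\ell)))$ **NP** queries.*

PROOF. Only the order matters for **BNP**, so assume that the words form an initial segment of $N$.

Under any increasing coding $\pi$, two **NP** queries decide whether the target meets an interval $[u,x]$ of words. Query the codes nearest to $(\pi(u)+\pi(x))/2$ from below and from above. If the target meets one half of the interval, the query in that half is answered by a word of $[u,x]$.

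We use this test to simulate a **BNP** query $x$.

*Case 1: $\ell<\lceil\log n\rceil^2$.* Use the identity coding. By binary search, find the least $j\le\lceil\log n\rceil$ such that the target meets $(x-2^j,x]$. If there is none, answer 'none'. If $j=0$, answer $x$. Otherwise query $y=x-2^{j-1}$. The required word is at most $y$ and at distance less than $2^{j-1}$ from it. All positive words above $y$ exceed $x$, and so are farther away. Hence the required word is returned. This takes $O(\log\log n)$ queries, which is the claimed bound in this case.

*Case 2: $\ell\ge\lceil\log n\rceil^2$.* Let $b=\lfloor\sqrt\ell\rfloor$ and $t=\lceil\log n/\log b\rceil\le\sqrt\ell$. For a word $x$ with base $b$ digits $x_0,\dots,x_{t-1}$, put
$$\pi(x)=\sum_{i<t}(2^{x_i}-1)2^{bi}<2^{bt}\le2^\ell,\qquad x^{(j)}=b^j\lfloor x/b^j\rfloor.$$
Suppose that the lowest nonzero digit of $y+1$ is $e$, in position $i$. Let $S=(2^{b-1}-1)\sum_{r<i}2^{br}$, so that $S<2^{bi}/2$. Then
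$$\pi(y+1)-\pi(y)=2^{e-1}2^{bi}-S>(2^{e-1}-1)2^{bi}+S=\pi(y)-\pi(y^{(i+1)}).\tag{1}$$
In particular, $\pi$ is increasing.

By binary search, find the least $j\le t$ such that the target meets $[x^{(j)},x]$. If there is none, or if $j=0$, answer as before. Otherwise the required word is the largest positive word in $[x^{(j)},y]$, where $y=x^{(j-1)}-1$. By (1) with $i=j-1$, the query $\pi(y)$ returns it. This takes $O(1+\log t)$ queries, as claimed. ∎

### 6.2 Lower Bound

The coding above makes the gaps between codes grow exponentially. We show that any efficient coding must contain similar growth, even if it does not preserve order.

**Theorem 14** *For every $m\ge4$ there is a class $\mathcal G_m\in\mathbf{BNPMemQ}^2\mathbf{FIN}$, with words $[0,3m)$, that has the following property. Under every $\ell$-bit coding, some subclass closed under intersection has **NP** cost at least*
$$\max\Bigl(1,\ \log_3\frac{\log(m/2)}{\log(48\ell^3)}\Bigr).$$

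PROOF. Call $0,\dots,m-1$ the main words. For $1\le s\le m$, consider
$$\mathrm{Star}([s,m),[0,s))\qquad\text{and}\qquad\mathrm{Chain}(s)=\{[0,p)\cup[s,m)\mid0\le p\le s\}.$$
Each of these $2m$ classes is closed under intersection and has at least two members. Give each its own tag from $[m,3m)$, and let $\mathcal G_m$ consist of the tagged languages. The **BNP** query $3m-1$ returns the tag, and the query $s-1$ then identifies the target.

Fix an $\ell$-bit coding $\pi$; note that $\ell\ge\log(3m)$. If some tagged star has cost at least $\ell$, we are done. So, by Lemma 4(b), we may assume that each $[0,s)$ has at most $\ell$ runs in the code order of the main words.

Let $\kappa=48\ell^3$ and $t=\lfloor\log(m/2)/\log\kappa\rfloor\le\ell$. Below, the distance of a word from a query is measured after coding. For $0\le j<t$, call $s$ *$j$-exposed* if there are $z\in N$ and main words $u,v$ such that

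(E1) $s-\kappa^j\le u<s$, and no main word is strictly nearer to $z$ than $u$;

(E2) $v<s-\kappa^{j+1}$, and no word of $[s,m)$ is strictly nearer to $z$ than $v$.

**Claim 15** *For each $j<t$, at most $m/(4\ell)$ values $s\in[1,m]$ are $j$-exposed.*

*Proof of the claim.* Put $\delta=\kappa^j$. Consider a window $[s_0,s_0+\kappa\delta/2)$, and let $w=s_0-\delta$. The witnesses of every exposed value in the window satisfy $v<w\le u$. Select exposed values in the window greedily from the left, at mutual distance at least $\delta$. At least a fraction $1/\delta$ of them are selected.

For each selected value, walk in code order from $u$ towards $v$, and let $e$ be the first main word below $w$ that is met. It is an end of a run of $[0,w)$. So there are at most $2\ell$ possibilities for $e$ together with the direction of the walk.

Consider the selected values $s_1<\dots<s_r$ sharing one possibility, with witnesses $z_i,u_i,v_i$. Suppose the walk goes downwards; the other case is symmetric. Put
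$$a_i=\pi(u_i)-\pi(e)\ge1,\qquad\zeta_i=z_i-\pi(e).$$
The code of $e$ lies between those of $v_i$ and $u_i$. By (E1), $e$ is therefore at least as near to $z_i$ as $v_i$ is. For $i<r$ we have $u_{i+1}\ge s_{i+1}-\delta\ge s_i$. Hence (E2) gives $|\zeta_i|\le|\zeta_i-a_{i+1}|$, that is,
$$a_{i+1}\ge2\zeta_i.$$
Comparing $u_i$ with $e$ in (E1) gives $2\zeta_i\ge a_i$. The $u_i$ are distinct, so the $a_i$ strictly increase. Comparing $u_i$ with $u_{i-1}$ in (E1) now gives $2\zeta_i\ge a_i+a_{i-1}$. Thus
$$a_{i+1}\ge a_i+a_{i-1}\ge2a_{i-1}\qquad(1<i<r).$$
Since $a_r<2^\ell$, we obtain $r\le2\ell$.

A window therefore contains at most $4\ell^2\delta$ exposed values. Since $\kappa\delta\le m$, at most $3m/(\kappa\delta)$ windows cover $[1,m]$. The total is at most $12\ell^2m/\kappa=m/(4\ell)$. □

By the claim, some $s\in(m/2,m]$ is not $j$-exposed for any $j<t$. Consider the $t+1$ members
$$B_j=[0,s-\kappa^j)\cup[s,m)\qquad(0\le j\le t)$$
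of $\mathrm{Chain}(s)$. We count the answers to an **NP** query $z$ on them, again ignoring the tag.

Let $u$ be the first main word scanned. If $u$ lies in all $B_j$, there is one answer. Otherwise let $j$ be least with $u\notin B_j$, so that (E1) holds. All $B_i$ with $i<j$ give the answer $u$. If $j<t$, then $s$ is not $j$-exposed, so every word below $s-\kappa^{j+1}$ is preceded in the scan by a word of $[s,m)$. Hence all $B_i$ with $i>j$ give the same answer.

There are thus at most three answers. By Lemma 4(a), the tagged chain has cost at least $\log_3(t+1)$. ∎

## 7 Complexity for More than Two Queries

To extend the lower bounds we take independent copies of a hard class. A coding may interleave the copies, so that one query informs the learner about many of them. The next lemma shows that this saves only a constant factor.

**Lemma 16** *Let $\mathcal H$ have a finite set $W$ of words and contain $\emptyset$, $W$ and all singletons of $W$. Take $r$ copies of $\mathcal H$ on disjoint sets of words, and let $\mathcal L$ consist of all unions of one language from each copy. Let $\mathbf Q\in\{\mathbf{NPMemQ},\mathbf{BNPMemQ}\}$. Suppose that, under a coding $\pi$, each copy has a subclass closed under intersection of cost at least $D$. If $\pi(\mathcal L)\in\mathbf Q^T\mathbf{TxtFIN}$, then $T\ge(rD-1)/6$.*

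PROOF. Cut the code order into maximal intervals of words from one copy. Call them *blocks*, and let $R$ be their number.

Put the words of each copy into $P$ or into $Z$ by an independent coin toss. The expected number of places where a word of $Z$ is followed by a word of $P$ is $(R-1)/4$. So for some outcome $Z$ has at least that many runs. As $\mathrm{Star}(P,Z)\subseteq\mathcal L$, Lemmas 3 and 4(b) give $R\le4T+1$.

The unions formed from the $r$ given subclasses are closed under intersection. By Lemma 3, $T$ queries identify such a union without text. We simulate these queries by *local* ones, which are answered for a single copy alone.

Given a query $z$, follow its scan. On entering a block not yet marked empty, ask the local query $z$ of its copy. Since no earlier word of the scan was positive, a word reached in this block is positive exactly when it is the local answer. Stop at the first positive word, or when the scan ends.

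The scanned words form an interval, and the positive word, if any, is at an end of it. So all entered blocks except the two outermost have been found empty. Mark them. Each block is marked at most once, so the whole simulation uses at most $2T+R$ local queries.

An adversary that treats the copies separately forces at least $D$ local queries in each. Hence $rD\le2T+R\le6T+1$. ∎

Let $f(n,k,\ell)$ be the least $T$ such that every $\mathcal L\in\mathbf{NPMemQ}^k\mathbf{FIN}$ with at most $n$ words has an $\ell$-bit coding $\pi$ with $\pi(\mathcal L)\in\mathbf{BNPMemQ}^T\mathbf{FIN}$. Define $g(n,k,\ell)$ in the same way with **NP** and **BNP** exchanged.

**Theorem 17** *For all sufficiently large $n$, all $2\le k\le\sqrt n$ and all $\lceil\log n\rceil\le\ell\le n$,*
$$f(n,k,\ell)=\Theta\Bigl(\frac{k\log n}{\log\log n}\Bigr),\qquad g(n,k,\ell)=\Theta\Bigl(k\Bigl(1+\log\frac{\log n}{\log\ell}\Bigr)\Bigr),$$
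*with absolute constants. The same bounds hold if the learner of $\pi(\mathcal L)$ also receives a text. The bound on $f$ also holds for codes of unrestricted length.*

PROOF. The upper bounds are Theorems 9 and 13.

For the lower bounds, choose a class with at most $\sqrt n$ words: for $f$, a class $\mathcal F_h$ with $h=\Omega(\log n/\log\log n)$, and for $g$, the class $\mathcal G_m$ with $m=\lfloor\sqrt n/3\rfloor$. Under every permitted coding, Theorems 10 and 14 give a subclass closed under intersection of cost at least $D\ge1$, where respectively
$$D=\Omega\Bigl(\frac{\log n}{\log\log n}\Bigr)\qquad\text{and}\qquad D=\Omega\Bigl(1+\log\frac{\log n}{\log\ell}\Bigr).$$
For $k<8$, Lemma 3 completes the proof.

For $k\ge8$, add to the class the empty set, the set of all its words, and all singletons. Four queries of the original kind still suffice.

For $\mathcal F_h$, query the first, the last and the second word. This finds the minimum and the maximum, and tests whether the first two tags are both present. For $\mathcal G_m$, two queries find the two largest elements. In both cases the added languages are recognized, because no original language has two tags. For any other language the tag is now known, and one more query identifies it.

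Take $r=\lfloor k/4\rfloor$ translated copies, separated by gaps longer than a copy, and form $\mathcal L$ as in Lemma 16. It has at most $n$ words. It is learnable copy by copy with $4r\le k$ queries of the original kind, reading an answer outside the current copy as 'none'. By Lemma 16, the other kind requires at least $(rD-1)/6=\Omega(kD)$ queries, even with a text. ∎

## 8 Conclusion

The two halves of the incomparability in [JK07] have different causes. The advantage of nearest examples survives every recursive coding. On finite classes, the best coding improves the worst case of binary search by a factor of order $\log\log n$, and longer codes bring no further gain. The advantage of bounded nearest examples comes from a lack of room between codes. It vanishes with sufficiently long codes, and Theorem 17 gives the rate at which it does so.

Our quantitative results concern membership queries only, and Corollary 8 allows codings that are not onto $N$. We have not determined the corresponding price for subset queries. Nor do we know whether the inclusion in Corollary 8 holds when only recursive permutations of $N$ are allowed.
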